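# Model-Targeted Poisoning Attacks with a Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In a model-targeted poisoning attack, an adversary inserts training points to steer a learner toward a model chosen in advance. Suya, Mahloujifar, Suri, Evans and Tian analyzed a greedy attack of this kind through a reduction to online convex optimization. We prove their convergence theorem, including its $O(\log T/T)$ rate, from one identity and one quadratic estimate. The proof quotes no regret bound and gives the bound derived in their proof, with the same constant $\gamma$. The original argument also asserts that $\gamma>0$ for every attainable target. We show that this assertion, and the rate with it, can fail for a linear SVM. The same identity nevertheless proves that the induced models converge to every attainable target.

## 1 Introduction

A learner that accepts data from outside parties gives those parties some control over the model it produces. In a *model-targeted* poisoning attack, the adversary first picks a model that serves its goal and then looks for training points that induce it (Mei & Zhu, 2015; Koh et al., 2018). Suya et al. (2021) proposed a greedy method: train, add the point on which the trained model does worst relative to the target, and repeat. Their main theorem bounds how close this attack comes to the target within $T$ steps.

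Their proof has several layers. Two lemmas compare differences of losses with differences of regularizers. The attack is recast as an online game, and retraining is identified with the follow-the-leader (FTL) strategy. To obtain a rate, a second translation spreads the clean data over artificial rounds, so that a general regret theorem of McMahan (2017), stated for time-varying norms, can be applied.

**Contributions.** Our main contribution is a direct proof of the convergence theorem and its rate (Theorem 1). We track one nonnegative number, the amount by which the target fails to minimize the current training objective. A poisoning point lowers this number, and retraining can raise it only slightly. The complete proof is the two short steps at the start of Appendix A.

The same calculation gives two further results. The last induced model, and not only the best one, converges to any attainable target (Theorem 2). Under the bi-directional closeness condition of Suya et al., the logarithm disappears from the rate (Corollary 1). Finally, our statement differs from the printed one in two respects, and we show that both changes are necessary (Theorem 3).

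## 2 Problem Setup

We write $z=(x,y)\in\mathcal X\times\mathcal Y$ for a data point and $l(\theta;z)$ for the loss of a model $\theta\in\Theta\subseteq\mathbb R^d$. Training sets are finite nonempty multisets, and $L(\theta;S)=\sum_{z\in S}l(\theta;z)$. Training on $S$ returns a minimizer over $\Theta$ of

$$\frac{1}{|S|}L(\theta;S)+C_R\,R(\theta),\tag{1}$$

where $R$ is the regularizer and $C_R\ge0$. A model is *attainable* if it minimizes (1) for some $S$. The clean set $\mathcal D_c$ has $N$ points and yields the model $\theta_c$.

**Threat Model.** As in Suya et al. (2021), the adversary knows $\mathcal D_c$ and the training objective, holds a target $\theta_p\in\Theta$, and may add any points of $\mathcal X\times\mathcal Y$. Like them, we assume that the minima and maxima defining the attack and the distance below exist. Ties may be broken arbitrarily.

Rates of convergence need regularity assumptions.

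**Setting 1.** The set $\Theta$ is convex. For some norm $\|\cdot\|$, constants $\mu,G>0$, and every $z$, the function $l(\cdot;z)+C_RR$ is $\mu$-strongly convex and $l(\cdot;z)$ is $G$-Lipschitz on the attainable models.

This covers both cases of Remark 1 in Suya et al., a strongly convex regularizer and a strongly convex loss. Their proof also uses a Lipschitz bound in both cases.

## 3 Related Work

The attack, the distance and the convergence theorem are due to Suya et al. (2021), who build on the use of online learning by Steinhardt et al. (2017). Later work characterizes which targets can be reached with a given budget (Lu et al., 2023) and proves convergence for other attacks (Wang et al., 2025). We know of no later proof of the theorem considered here.

The shortest proof we can assemble from the literature keeps the reduction of Suya et al. and replaces McMahan's theorem by an elementary analysis of FTL, such as Theorem 6 of Saha et al. (2012). That analysis has three parts: the be-the-leader induction (Kalai & Vempala, 2005), a bound on the distance between consecutive models, and a conversion of these two into regret. It also needs a Lipschitz bound on the *regularized* loss. Our proof needs no be-the-leader induction, no bound on the distance between consecutive models, and no Lipschitz bound on $R$.

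The devices we use are known in other settings. Summing our identity gives a case of the telescoping behind the Strong FTRL Lemma of McMahan (2017), which Orabona (2019, Chapter 7) states as an equality. Comparing normalized objectives so that the regularizer cancels is a stability argument in the style of Bousquet & Elisseeff (2002). Saha et al. use it for the dual averaging method of Xiao (2010). Our observation is that these two devices, applied directly to the target, make up the whole proof.

For linear losses and a quadratic regularizer, the attack becomes herding (Welling, 2009), which is a Frank–Wolfe method (Bach et al., 2012). Herding has error $O(1/T)$ when the target is in the relative interior of the convex hull of the data domain (see Bach et al., 2012). The same holds for any target in the hull of a finite domain (Block & Levin, 1970; see also Harks, 2026). Our slow example therefore uses a boundary target and a partly curved domain.

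## 4 Analysis of the Attack with a Target Model

We first describe the attack and the quantity we track (Section 4.1). We then state the convergence results (Section 4.2) and their limits (Section 4.3).

### 4.1 Model-Targeted Poisoning and the Deficit of the Target

> **Algorithm 1** (Suya et al., 2021). Set $S_0=\mathcal D_c$. For $t=0,1,2,\dots$:
>
> 1. Train $\theta_t$ on $S_t$.
> 2. Choose $z_t\in\arg\max_z\ l(\theta_t;z)-l(\theta_p;z)$.
> 3. Add $z_t$ to $S_t$ to form $S_{t+1}$.

Thus $\theta_0=\theta_c$, and $\theta_t$ minimizes

$$F_t(\theta)=L(\theta;S_t)+(N+t)\,C_RR(\theta).$$

We call

$$\Delta_t=F_t(\theta_p)-F_t(\theta_t)\ge0$$

the *deficit* of the target. The original theorem is phrased using the regret of FTL on the losses $F_0,\ F_1-F_0,\ \dots,\ F_T-F_{T-1}$. For us this is just the number

$$\alpha(T)=F_0(\theta_0)+\sum_{t<T}\big(F_{t+1}(\theta_t)-F_t(\theta_t)\big)-F_T(\theta_T).\tag{2}$$

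Our upper bounds remain valid if $\alpha(T)$ is replaced by anything larger, such as the regret with an arbitrary opening move.

### 4.2 Convergence of the Poisoning Attack

**Definition 1** (Loss-based distance). Let $D(\theta,\theta')=\max_z\big(l(\theta;z)-l(\theta';z)\big)$. The model $\theta$ is *$\epsilon$-close* to $\theta'$ if $D(\theta,\theta')\le\epsilon$. We abbreviate $\delta_t=D(\theta_t,\theta_p)$.

**Definition 2** (The constant $\gamma$). Let $\gamma$ be the largest number in $[-\infty,1]$ such that

$$C_R\big(R(\theta_p)-R(\theta)\big)\le(1-\gamma)\,D(\theta,\theta_p)\tag{3}$$

for every attainable $\theta$ with $D(\theta,\theta_p)>0$.

This constant depends on the target and the task, but not on $\mathcal D_c$ or $T$. It equals $1$ when $C_R=0$. For attainable targets it is exactly the constant of Suya et al., as we check in Appendix A.

**Theorem 1.** *Suppose $\gamma>0$ and let $T\ge1$. Within $T$ steps, Algorithm 1 induces a model that is $\epsilon$-close to $\theta_p$, where*

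$$\epsilon=\frac{\alpha(T)+\Delta_0}{T\gamma}=\frac{\alpha(T)+L(\theta_p;\mathcal D_c)-L(\theta_c;\mathcal D_c)+NC_R\big(R(\theta_p)-R(\theta_c)\big)}{T\gamma}.$$

*In Setting 1 we also have $\alpha(T)\le\frac{2G^2}{\mu}\log(1+T/N)$, so $\epsilon=O(\log T/T)$.*

**Remark 1.** This is Theorem 1 of Suya et al. together with their Remark 1. There are two differences from the printed statement.

- Their statement omits the term $NC_R(R(\theta_p)-R(\theta_c))$, but the last display of their proof contains it and agrees with ours. Their pseudocode also omits the regularizer. For that algorithm, the case $C_R=0$ above gives the printed formula verbatim, with $\gamma=1$, for every target.
- Their bound also divides by $\gamma$, and their Lemma 2 claims that attainability makes $\gamma$ positive. Its proof takes an infimum of strict inequalities and treats the result as strict.

Theorem 3 shows that, for regularized training, neither the extra term nor the condition $\gamma>0$ can be removed.

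**Proof idea.** Adding $z_t$ while holding the model fixed lowers the deficit by at least $\gamma\delta_t$. Retraining then raises it, and these increases add up to $\alpha(T)$. The deficit cannot become negative, so $\delta_t$ cannot stay large. Each increase is small because the new objective is a multiple of the old one plus a $2G$-Lipschitz function. Appendix A gives the full proof.

**Implications of the proof.** The original argument discards the final deficit $\Delta_T$. Keeping it yields convergence to every attainable target, with no condition on $\gamma$.

**Theorem 2.** *In Setting 1, if $\theta_p$ is attainable, then for every $T$,*

$$\|\theta_T-\theta_p\|^2\le\frac{2\big(\alpha(T)+\Delta_0\big)}{\mu(N+T)}.$$

*Consequently both $D(\theta_T,\theta_p)$ and $D(\theta_p,\theta_T)$ are $O\big(\sqrt{\log T/T}\big)$.*

If closeness is bi-directional, the deficit stays bounded and the rate in Theorem 1 improves.

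**Corollary 1.** *In Setting 1, suppose that $\gamma>0$ and that, for some $k\ge0$, every attainable $\theta$ with $D(\theta,\theta_p)>0$ satisfies $D(\theta_p,\theta)\le kD(\theta,\theta_p)$. With $c=2G^2/\mu$ and $B=\max\{\Delta_0,(k+1)c/\gamma\}$,*

$$\min_{t<2T}\delta_t\le\frac{B+c\log2}{T\gamma}\qquad\text{for all }T\ge1.$$

### 4.3 Lower Bound on the Distance to the Target

The next result justifies Remark 1. It is proved in Appendix B and plays no part in the proofs of the results above.

**Theorem 3** (Lower Bound). *Each of the following occurs for a linear SVM in Setting 1 with a compact convex feature domain and an attainable target.*

*(i) We have $\delta_t\ge\frac18(t+1)^{-2/3}$ for all $t$, although $\alpha(T)\le2\log(1+T)$. Hence no positive constant in place of $\gamma$ makes the bound of Theorem 1 hold for all $T$.*

*(ii) For any prescribed $T$ and a suitable clean set, $\gamma=\frac12$ and all $\delta_t\ge0$, although $\alpha(T)+L(\theta_p;\mathcal D_c)-L(\theta_c;\mathcal D_c)<0$.*

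The target in (i) is exceptional. Appendix C shows that an SVM target has $\gamma>0$ as soon as one of its training points has margin greater than $1$.

## 5 Conclusion

The convergence of the greedy model-targeted attack follows from tracking how far the target is from minimizing the training objective. This gives the guarantee of Suya et al. whenever their constant is positive, and a slower rate for all other attainable targets. For the best model within $T$ steps, our results place the worst-case distance over attainable targets between the orders $T^{-2/3}$ and $\sqrt{\log T/T}$. We have not determined the exact order.

## A Proofs

**Proof of Theorem 1.**

*Step 1: the identity.* Let $s_t=F_{t+1}(\theta_t)-F_{t+1}(\theta_{t+1})\ge0$ be the gain from retraining. Regrouping (2) gives $\sum_{t<T}s_t=\alpha(T)$, so $\epsilon\ge0$. Since $F_{t+1}=F_t+l(\cdot;z_t)+C_RR$ and $z_t$ attains $\delta_t$,

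$$\Delta_{t+1}=\Delta_t-\Big[\delta_t-C_R\big(R(\theta_p)-R(\theta_t)\big)\Big]+s_t.\tag{4}$$

Suppose $\delta_t>\epsilon$ for all $t<T$. By (3), each bracket is at least $\gamma\delta_t>\gamma\epsilon$. Then $\Delta_T<\Delta_0-T\gamma\epsilon+\alpha(T)=0$, which is impossible.

*Step 2: the estimate.* Assume Setting 1 and put $n=N+t$. The function $F_t$ is $n\mu$-strongly convex and is minimized at $\theta_t$, so

$$F_t(\theta)-F_t(\theta_t)\ge\tfrac{n\mu}{2}\|\theta-\theta_t\|^2\qquad(\theta\in\Theta).\tag{5}$$

(Compare $\theta_t$ with $(1-\tau)\theta_t+\tau\theta$ to get $0\le\tau(F_t(\theta)-F_t(\theta_t))-\frac{n\mu}{2}\tau(1-\tau)\|\theta-\theta_t\|^2$, divide by $\tau$, and let $\tau\downarrow0$.) Now write

$$F_{t+1}=\tfrac{n+1}{n}F_t+\Big(l(\cdot;z_t)-\tfrac1nL(\cdot;S_t)\Big).$$

The function in parentheses is $2G$-Lipschitz on attainable models. Hence, with $r=\|\theta_{t+1}-\theta_t\|$,

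$$s_t\le-\frac{(n+1)\mu}{2}\,r^2+2Gr\le\frac{2G^2}{\mu(N+t+1)}.\tag{6}$$

Summing over $t<T$ gives $\alpha(T)\le\frac{2G^2}{\mu}\log(1+T/N)$. ∎

**Proof of Theorem 2.** Let $\theta_p$ minimize (1) on $S$. For every $\theta$,

$$C_R\big(R(\theta_p)-R(\theta)\big)\le\frac{L(\theta;S)-L(\theta_p;S)}{|S|}\le D(\theta,\theta_p).\tag{7}$$

(This is the averaging step in Lemma 1 of Suya et al.) Every bracket in (4) is therefore nonnegative, and $\Delta_T\le\Delta_0+\alpha(T)$. Apply (5) with $t=T$ and $\theta=\theta_p$. Both loss-based distances are at most $G\|\theta_T-\theta_p\|$ in absolute value. ∎

**Proof of Corollary 1.** We may assume $\delta_t>0$ for all $t<T$. With $n=N+t$, the hypothesis and (3) give

$$\Delta_t\le nD(\theta_p,\theta_t)+nC_R\big(R(\theta_p)-R(\theta_t)\big)\le n(k+1)\delta_t.$$

Put $\eta=\gamma/(n(k+1))\in(0,1]$. By (3), (4) and (6),

$$\Delta_{t+1}\le\Delta_t-\gamma\delta_t+c/n\le(1-\eta)\Delta_t+\eta B.$$

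So $\Delta_T\le B$. Now apply Theorem 1 with $S_T$ as the clean set. The constant $\gamma$ is unchanged, and the regret of the next $T$ steps is at most $c\log\big(1+\frac{T}{N+T}\big)\le c\log2$. ∎

**Remark 2** (Agreement with the original constants). For an attainable target and $C_R>0$, Suya et al. use $1-C_R/C$, where $C$ is the infimum of $D(\theta,\theta_p)/(R(\theta_p)-R(\theta))$ over attainable $\theta$ with $R(\theta)<R(\theta_p)$. By (7), all such $\theta$ have $D(\theta,\theta_p)>0$. The other models place no constraint on a number $\gamma\le1$ in (3). Hence $\gamma=1-C_R/C$, and (7) gives $\gamma\ge0$.

Their regret bound is expressed through subgradients $g_t$ of $l(\cdot;z_t)+C_RR$ at $\theta_t$. Strong convexity of this function, together with (5), lets us replace $2G$ by the dual norm $\|g_t\|_*$ in (6). This gives $s_t\le\|g_t\|_*^2/(2\mu(N+t+1))$, which is their bound for each round.

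## B Proof of the Lower Bound

Take $\Theta=\mathbb R^d$ with the Euclidean norm, labels $y=\pm1$, the hinge loss $\max(0,1-y\langle\theta,x\rangle)$, $R=\frac12\|\theta\|^2$ and $C_R=4$. The domain $\mathcal X$ will be symmetric about the origin and contained in the ball of radius $2$. Setting 1 then holds with $G=2$ and $\mu=4$, so $\alpha(T)\le2\log(1+T/N)$.

Identify a data point with $u=yx\in\mathcal X$. If a training set has mean $\bar u$, its objective is at least $1-\langle\theta,\bar u\rangle+2\|\theta\|^2$. This lower bound is uniquely minimized at $\bar u/4$. It is tight there, since $|\langle\bar u/4,u\rangle|\le1$ for all $u\in\mathcal X$. Training therefore returns $\bar u/4$, and for attainable $\theta$ and $\theta_p$,

$$l(\theta;u)-l(\theta_p;u)=\langle\theta_p-\theta,u\rangle.$$

**Proof of Theorem 3(i).** Let $d=2$ and $\mathcal X=\{v+\sigma e_2:\|v\|\le1,\ |\sigma|\le1\}$. The target $\theta_p=e_1/4$ is attained by the single point $e_1$. Let $\mathcal D_c$ be the single point $-e_2$, and put

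$$w_t=(a_t,b_t)=4(t+1)(\theta_p-\theta_t)=\sum_{u\in S_t}(e_1-u),\qquad w_0=(1,1).$$

When $b_t\ne0$, the unique maximizer of $\langle w_t,u\rangle$ over $\mathcal X$ is $w_t/\|w_t\|+\operatorname{sign}(b_t)e_2$. If $a_t\ge1$ and $0<|b_t|\le1$, it follows that

$$a_{t+1}=a_t+1-\frac{a_t}{\|w_t\|},\qquad|b_{t+1}|=1-|b_t|\Big(1-\frac1{\|w_t\|}\Big).$$

These conditions on $a_t$ and $b_t$ thus persist for all $t$. Also $|b_t|+|b_{t+1}|\ge1$, so $b_t^2+b_{t+1}^2\ge\frac12$. Since $\|w_t\|^2\le2a_t^2$,

$$a_{t+1}-a_t=\frac{b_t^2}{\|w_t\|(\|w_t\|+a_t)}\ge\frac{b_t^2}{4a_t^2},\qquad\text{and so}\qquad a_{t+1}^3\ge a_t^3+\tfrac34b_t^2.$$

Hence $a_t^3\ge1+\frac38\lfloor t/2\rfloor\ge(t+1)/8$. Evaluating the loss difference at $u=e_1$ gives

$$\delta_t\ge\frac{a_t}{4(t+1)}\ge\frac18(t+1)^{-2/3}.$$

For any fixed positive constant in place of $\gamma$, the bound of Theorem 1 is $O(\log T/T)$, with or without the regularizer term. It therefore fails for large $T$. ∎

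**Proof of Theorem 3(ii).** Let $d=1$, $\mathcal X=[-2,2]$ and $\theta_p=\frac14$. The attainable models form the interval $[-\frac12,\frac12]$, on which

$$D(\theta,\theta_p)=2\left|\tfrac14-\theta\right|\ge0,\qquad C_R\big(R(\theta_p)-R(\theta)\big)=2\left(\tfrac14-\theta\right)\left(\tfrac14+\theta\right).$$

Thus $\gamma=\frac12$. Let $\mathcal D_c$ consist of $N$ copies of $u=\frac12$, so that $\theta_c=\frac18$. Then $L(\theta_p;\mathcal D_c)-L(\theta_c;\mathcal D_c)=-N/16$, while $\alpha(T)\le2T/N$. The sum is negative once $N^2>32T$. ∎

## C Bounding $\gamma$ for the Case of SVM

Consider the hinge loss on $\Theta=\mathbb R^d$ with a convex regularizer and any feature domain. Suppose $\theta_p$ is trained on a set $S$ in which a fraction $\rho$ of the points satisfy $y\langle\theta_p,x\rangle>1$. We claim that $\gamma\ge\rho$.

Let $S'$ consist of the remaining points. The losses of the omitted points vanish near $\theta_p$. So $\theta_p$ is a local, and therefore global, minimizer of the convex function $L(\cdot;S')+|S|C_RR$. For every $\theta$,

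$$C_R\big(R(\theta_p)-R(\theta)\big)\le\frac{L(\theta;S')-L(\theta_p;S')}{|S|}\le(1-\rho)\,D(\theta,\theta_p),$$

which is (3) with $\rho$ in place of $\gamma$. ∎
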